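# The Minimal Width of Interpolating Neural Networks: A Computational Threshold and the Collapse of Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a two-layer network attains logistic loss $\varepsilon$ within distance $g$ of its initialization. Taheri and Thrampoulidis showed that gradient descent then optimizes and generalizes at width $m\gtrsim g^4$. For data with a constant neural tangent kernel (NTK) margin, this means $m\gtrsim\log^4T$ for $T$ iterations. We show that the minimal width is $m_\star=g^4/\log^2(1/\varepsilon)$, which for such data is of order $\log^2T$. Width $O(m_\star)$ suffices. At width $m_\star^{1-\alpha}$, for any small fixed $\alpha>0$, no polynomial-time algorithm can learn, assuming that Learning with Errors is hard. Unconditionally, the order $\log^2T$ cannot be improved for gradient descent. On two concentric spheres with noiseless labels, softplus and tanh networks keep test error $\tilde O(1/n)$ for $e^{c\sqrt m}$ iterations. By iteration $e^{C\sqrt m}$ they give nearly every test point the same label, although the training error is still zero. On linearly separable data, in contrast, one fixed width serves a softplus network at every horizon.

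## 1 Introduction

Gradient descent (GD) on the logistic loss can interpolate and generalize with very narrow networks. Taheri and Thrampoulidis [TT24] proved this under a simple realizability condition: if weights of loss $1/T$ exist within distance $g$ of the initialization, then $m\gtrsim g^4$ neurons suffice for $T$ iterations. They call this width minimal, but their theorems establish only sufficiency.

Two features of the condition could be artifacts of the analysis. The first is the fourth power, since a typical neuron barely moves as soon as $m\gg g^2$. The second is the dependence on the horizon $T$. For linear predictors, GD never overfits separable data [Sha21], and one might expect the same of a fixed network that has already learned its task.

We prove that both features are real. The relevant width is
$$m_\star=\frac{g^4}{\log^2(1/\varepsilon)}.$$

1. **Sufficiency.** GD succeeds when $m\gtrsim m_\star$ (Theorem 3). With NTK margin $\gamma$, this reads $m\gtrsim\gamma^{-4}\log^2T$.
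2. **The fourth power is a computational threshold.** Under Learning with Errors (LWE), no efficient algorithm succeeds at width $m_\star^{1-\alpha}$ (Theorem 4). Thus GD learns the ball of radius $m^{1/4}$ around a Gaussian initialization, and no efficient method learns a polynomially larger ball.
3. **The width must grow with the horizon.** There is a noiseless distribution with constant NTK margin on which a softplus network has test error $\tilde O(1/n)$ if $m\ge C\log^2T$, and test error above $0.99$ if $C\log^2n\le m\le c\log^2T$. The training error is zero in both cases (Theorem 7 and Corollary 7.1).

The third result requires following GD for all time at a fixed width, far outside the kernel regime. The same analysis shows that softplus networks do not overfit linearly separable data at any late time (Corollary 6.1).

**Notation.** We write $u_+=\max\{u,0\}$, $u_-=(-u)_+$, and $\mathbb E_j=\frac1m\sum_{j=1}^m$. Norms are Euclidean or operator norms. Unless stated otherwise, $c,C>0$ depend only on the activation and on the input bound $R$, and $n$ exceeds such a constant.

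## 2 Problem Setup

We use the model of [TT24]. The samples $(x_i,y_i)_{i\le n}$ are i.i.d., with $\|x\|\le R$ and $y\in\{\pm1\}$. The network and its training loss are
$$\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\sigma(\langle w_j,x\rangle),\qquad \widehat F(w)=\frac1n\sum_{i=1}^nf\big(y_i\Phi(w,x_i)\big),$$
where $f(u)=\log(1+e^{-u})$. The signs $a_j$ are fixed, and half of them are positive. The test error is $\operatorname{err}(w)=\Pr[y\Phi(w,x)\le0]$.

Throughout, $|\sigma'|\le\ell$ and $|\sigma''|\le L$, with $\ell,L,R\ge1$. Direct differentiation gives
$$\|\nabla_w\Phi\|\le\ell R,\qquad\|\nabla_w^2\Phi\|\le\kappa:=LR^2/\sqrt m.$$
GD starts from $w_0\sim N(0,I)$ and iterates $w_{t+1}=w_t-\eta\nabla\widehat F(w_t)$, with any constant step size $\eta\le1/(2R^2(\ell^2+L))$.

**Definition 1 (Realizability).** A sample is *$(g,\varepsilon)$-realizable* if some $\bar w$ with $\|\bar w-w_0\|\le g$ has $\widehat F(\bar w)\le\varepsilon$. A distribution is $(g,\varepsilon)$-realizable if one such $\bar w$ has loss at most $\varepsilon$ on almost every example.

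**Definition 2 (Rectifier).** The activation is a *rectifier* if $0\le\sigma'\le1$ and, for some $K$ and all $u$,
$$|\sigma(u)-u_+|\le K,\qquad|\sigma(u)-u\sigma'(u)|\le K\sqrt{\sigma'(u)}.$$

Softplus is a rectifier with $K=2$, because $\sigma(u)-u\sigma'(u)$ is then the binary entropy of $\sigma'(u)$. Every rectifier satisfies
$$|u\sigma'(u)-u_+|\le2K.\tag{1}$$

## 3 Main Results

### 3.1 Key properties

The local quasi-convexity of [TT24] applies up to distance $O(m^{1/4})$. We replace it by an inequality that holds at every distance.

**Lemma 1 (Multiplicative convexity).** For all $w,\bar w$,
$$\widehat F(w)+\langle\nabla\widehat F(w),\bar w-w\rangle\le e^{\kappa\|\bar w-w\|^2/2}\,\widehat F(\bar w).$$

The statistical part of the problem imposes no condition on the width.

**Lemma 2 (Margin bound at every width).** Fix $w_0$ and $g,\rho>0$. With probability at least $1-1/n$, every $w$ with $\|w-w_0\|\le g$ satisfies
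$$\operatorname{err}(w)\le\frac2n\,\#\{i:y_i\Phi(w,x_i)<\rho\}+C\Big(1+\frac{g^2}{\rho^2}\Big)\frac{\log^3n}n.$$

### 3.2 Sufficient width

**Theorem 3 (Sufficiency).** Fix $g\ge1$ and $\varepsilon\in(0,1)$. If the sample is $(g,\varepsilon)$-realizable, then every $t\ge1$ with $2\eta t\,\varepsilon e^{\kappa g^2}\le g^2$ satisfies
$$\widehat F(w_t)\le\frac{g^2}{\eta t},\qquad\|w_t-w_0\|\le3g.$$
Outside an event of probability $1/n$, these iterates also satisfy
$$\operatorname{err}(w_t)\le Cg^2\Big(\frac1{\eta t}+\frac{\log^3n}n\Big).$$
In particular, if $m\ge4L^2R^4m_\star$, the bounds hold for all $\eta t\le g^2/(2\sqrt\varepsilon)$.

When $m\gtrsim g^4$, the factor $e^{\kappa g^2}$ is bounded and we recover the training guarantee of [TT24]. The guarantee becomes vacuous once $m$ falls below a constant multiple of $m_\star$.

### 3.3 Necessary width

We use the decision form of LWE [Reg09], with its Gaussian noise truncated at negligible cost.

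**Assumption 1 (LWE).** There are a polynomially bounded modulus $q(k)\ge8$ and an integer noise distribution supported in $(-q/8,q/8)$ with the following property. For a uniform secret $s\in\mathbb Z_q^k$, no $\operatorname{poly}(k)$-time algorithm distinguishes, with constant advantage, samples $(u,\langle u,s\rangle+e\bmod q)$ from uniform samples. Here $u\in\mathbb Z_q^k$ is uniform and $e$ is the noise.

**Theorem 4 (Computational threshold).** Let Assumption 1 hold. Let $\sigma=\tanh$, or let $\sigma(u)-u_+$ be bounded, as for softplus and GELU. Fix $\alpha\in(0,1/2)$, and let $g$ and $\varepsilon$ depend on $m$ so that
$$m_\star=m^{1+2\alpha},\qquad1\le\log(1/\varepsilon)\le m^{1/2-\alpha}.$$
Then there is a family of distributions, independent of $w_0$ and of dimension at most $m$, such that:

1. Each member is $(g,\varepsilon)$-realizable with probability $1-o(1)$ over $w_0$.
2. No $\operatorname{poly}(m)$-time learner has expected test error at most $0.49$ on every member for all large $m$.

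The learner may output any efficiently computable predictor. By Lemma 2, $\tilde O(g^2)$ samples suffice for these distributions, so the obstacle is purely computational.

**Remark 1.** If LWE is hard for time $2^{k^c}$, the same proof replaces the factor $m^{2\alpha}$ by a power of $\log m$. Theorems 3 and 4 then match up to a polylogarithmic factor, jointly in $g$ and $\varepsilon$.

## 4 On the Horizon for NTK-Separable Data

We now turn to data that are easy to learn. No complexity assumption is used in this section.

**Assumption 2 (NTK-separable sample).** There are $\gamma\in[n^{-1/2},1]$ and $w^\star$ with $\|w^\star\|\le1$ such that, for every $i$,
$$y_i\langle\nabla_w\Phi(w_0,x_i),w^\star\rangle\ge\gamma,\qquad|\Phi(w_0,x_i)|\le\log n,\qquad\mathbb E_j\langle w_{0,j},x_i\rangle^2\le4R^2.$$

When $m\ge C\log n$, the last two conditions hold with probability $1-O(1/n)$. This follows from $\chi^2$ tails and from Gaussian concentration, since $\Phi(w_0,x)$ is centered and $\ell R$-Lipschitz in $w_0$. Define the logarithmic horizon
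$$H:=\frac{\gamma^2}{8\kappa}=\frac{\gamma^2\sqrt m}{8LR^2}.$$

**Proposition 5 (Before the horizon).** Let Assumption 2 hold, with $H\ge8\log(8n)$. If $n^4\le\eta t\le e^{H/2}$, then
$$\min_iy_i\Phi(w_t,x_i)\ge\tfrac14\log(\eta t),\qquad\|w_t-w_0\|\le\tfrac{12}\gamma\log(\eta t).$$
For each such $t$, outside an event of probability $1/n$, we have $\operatorname{err}(w_t)\le C\log^3n/(\gamma^2n)$.

Beyond the horizon, the *linear* margin of the sample takes over. This margin is positive whenever the inputs are linearly independent, but it may be very small.

**Theorem 6 (All times at a fixed width).** Let $\sigma$ be a rectifier and let Assumption 2 hold. Suppose a unit vector $v$ satisfies $y_i\langle v,x_i\rangle\ge\gamma_{\rm lin}$ for all $i$, where $\gamma_{\rm lin}\in(0,1]$. If $m\ge C\gamma^{-4}\log^2(n/\gamma_{\rm lin})$, then for **all** $\eta t\ge n^4$,
$$\min_iy_i\Phi(w_t,x_i)\ge\tfrac18\log(\eta t),\qquad\|w_t-w_0\|\le\frac{C\log(\eta t)}{\gamma^4\gamma_{\rm lin}}.$$
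Moreover, $\widehat F(w_t)\le C/(\gamma^8\gamma_{\rm lin}^2\eta t)$ for all $\eta t\ge e^{2H}$.

**Corollary 6.1 (Linearly separable data).** Let $\sigma$ be softplus, and let the distribution be linearly separable with margin $\gamma_0\in[4/\sqrt n,1]$. If $m\ge C\gamma_0^{-4}\log^2n$, then for each $t\ge n^4/\eta$, with probability at least $1-C/n$,
$$\operatorname{err}(w_t)\le\frac{C\log^3n}{\gamma_0^{10}\,n}.$$

Neither the width nor the bound depends on $t$. The next example shows that linear separability cannot be replaced by NTK separability.

### Example: Concentric spheres

Fix $p,r\in(0,1)$, and let $\xi$ be uniform on the unit sphere of $\mathbb R^d$. Independently of $\xi$, let $y=1$ with probability $p$. Set
$$x=(1,r\xi)\ \text{ if }y=1,\qquad x=(1,\xi)\ \text{ if }y=-1.$$
The first coordinate gives each neuron a bias. The label is a function of $x$, and the NTK margin is a constant independent of $d$ (Lemma D.1).

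Given $\delta\in(0,1)$, we say that $w$ has *collapsed* if $\Pr_x[\Phi(w,x)>0]\ge1-\delta$. A collapsed network has test error at least $1-p-\delta$.

**Theorem 7 (Collapse at the horizon).** Let $\sigma$ be a rectifier or $\tanh$, and assume $r^2(1-p)<p$. There are constants $c,C$ depending on $(\sigma,p,r,\delta)$, and $c_\sigma>0$ depending only on $\sigma$, such that the following holds whenever
$$n\ge C,\qquad d\ge Cn,\qquad m\ge C\log^2n.$$

**(a)** For each $t$ with $n^4\le\eta t\le e^{c\sqrt m}$, with probability at least $1-C/n$, we have $\operatorname{err}(w_t)\le C\log^3n/n$.

Moreover, with probability at least $1-C/n$, the training error is zero for all $\eta t\ge n^4$, and:

**(b)** If $\sigma$ is a rectifier, some iterate with $e^{c\sqrt m}\le\eta t\le e^{C\sqrt m}$ has collapsed. So has every sufficiently late iterate.

**(c)** If $\sigma$ is a rectifier and $r\le c_\sigma\sqrt p$, every iterate with $\eta t\ge e^{C\sqrt m}$ has collapsed.

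**(d)** If $\sigma=\tanh$, $r\le c_\sigma\sqrt p$ and $\eta T\ge e^{C\sqrt m}$, all but a fraction $(\eta T)^{-1/4}$ of the first $T$ iterates have collapsed.

For balanced classes, (b) applies to every $r<1$, however close the spheres are. Applying (a) and (c) with $p=\delta=0.004$ gives the sharp dependence on the horizon.

**Corollary 7.1 (The minimal width is $\Theta(\log^2T)$).** For softplus, there are $p,r,c,C$ such that, whenever $n\ge C$, $d\ge Cn$ and $\eta T\ge n^4$, with probability at least $1-C/n$,
$$\begin{aligned}
m\ge C\log^2(\eta T)&\quad\Longrightarrow\quad\operatorname{err}(w_T)\le C\log^3n/n,\\
C\log^2n\le m\le c\log^2(\eta T)&\quad\Longrightarrow\quad\operatorname{err}(w_T)>0.99.
\end{aligned}$$
In both cases $w_T$ has zero training error.

The extra width is therefore needed for generalization, even though optimization succeeds without it. At width $m\asymp\log^2n$ and a fixed step size, the collapse occurs after polynomially many iterations.

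## 5 Proof Sketches

### 5.1 The threshold $m_\star$

Moving a distance $g$ changes the nonlinear part of the output by at most $\kappa g^2/2$. Lemma 1 makes this harmless while it is smaller than the margin $\log(1/\varepsilon)$, that is, while $m\gtrsim m_\star$.

The bound $\kappa g^2$ is nearly attained by concentrating the displacement on few neurons. One neuron of a small unnormalized network can be simulated by $\sqrt m$ of ours. Hence any small network can be planted with margin $\log(1/\varepsilon)$ at squared distance about $\sqrt m\log(1/\varepsilon)$. We plant an LWE decryption function.

### 5.2 Beyond the horizon

Arguments based on a monotone normalized margin need the margin to exceed the network's homogeneity defect, which is of order $\sqrt m$. The kernel phase reaches only a small multiple of $\sqrt m$, so there is a gap between the two regimes. We close it by bounding the defect in terms of the gradient itself, in inequality (4) below. This yields a quantity that is monotone from the end of the kernel phase onward.

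### 5.3 Collapse

A fresh input is almost orthogonal to the training directions $\xi_i$. The network senses its radius essentially only through the random initial weights, which change the output by $O(\sqrt m)$. This is enough to classify while the margin is a small multiple of $\sqrt m$.

Larger margins require memorizing individual training points. Points on the inner sphere cost more to memorize, so GD fits them partly through the biases. The output at the common center then outgrows the $O(\sqrt m)$ signal. For tanh, the biases saturate the neurons, with the same effect.

## 6 Prior Works

**Sufficient width.** Polylogarithmic width was obtained for ReLU networks in [JT20, CCZG21], and with fast rates in [TT24, TTM25, LWYZ26]. In these results the width grows with the horizon or the target accuracy. Munteanu et al. [MOSW22] reach width $O(\gamma^{-2}\log n)$ for ReLU, using a paired initialization whose scale grows with the target accuracy. Their lower bounds concern representation and separability at initialization, whereas ours concern networks that can fit the data. Lemma 1 combines the linearization step of [JT20] with the multiplicative property of the logistic loss used in [JLT21].

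**Long-time behavior.** Linear predictors never overfit separable data [Sha21], and leaky ReLU networks trained on the hinge loss generalize on linearly separable data [BGMS18]. Our monotonicity and alignment arguments adapt those of Lyu and Li [LL20]. Their extensions to non-homogeneous networks [CLB21, CWM+24, CZW+25] start from a sufficiently small loss, a condition verified in special cases such as leaky activations or residual connections. Theorem 6 starts from a Gaussian initialization at polylogarithmic width.

**Late loss of generalization.** For diagonal linear networks, Moroshko et al. [MWG+20] showed that training accuracy governs the exit from the kernel regime. Lyu et al. [LJL+24] exhibited "misgrokking" in such networks with large initialization and weight decay. Theorem 7 concerns nonlinear networks with standard initialization and no regularization, and it bounds the failure time from both sides in terms of the width. The spheres distribution comes from [GMF+18]. Related descriptions of high-dimensional max-margin networks, as linear or bias-dominated predictors, appear in [FVB+23, KYS23].

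**Hardness.** Using decryption functions as hard concepts is due to Kearns and Valiant [KV94], and Klivans and Sherstov [KS06] applied the idea to lattices and depth-two networks. Theorem 4 places such functions just outside the ball that GD can learn.

## 7 Conclusions

The width $g^4/\log^2(1/\varepsilon)$ suffices for GD. Under LWE it is necessary for every efficient learner, up to an arbitrarily small loss in the exponent. Its specialization $\log^2T$ is necessary for GD unconditionally, up to constants.

Several questions remain open. Theorem 7 does not cover GELU or a trained output layer. For nearly equal radii, it does not exclude temporary recoveries between the first collapse and the permanent one. Finally, Theorem 4 concerns general realizability and does not determine the best dependence on an NTK margin.

## Appendix A: Sufficient Width

Write $F_t=\widehat F(w_t)$, $\Delta_t=w_t-w_0$ and $D_t=\|\Delta_t\|$. At iteration $t$, let
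$$u_{ji}=\langle w_{t,j},x_i\rangle,\qquad u^0_{ji}=\langle w_{0,j},x_i\rangle,\qquad f_i'=f'(y_i\Phi(w_t,x_i)),$$
and define
$$F_t'=\frac1n\sum_i|f_i'|,\qquad q_i=\frac{|f_i'|}{nF_t'},\qquad G_t=\sum_iq_iy_i\nabla_w\Phi(w_t,x_i),\qquad h_t=\eta F_t'.$$
Then $(q_i)$ is a probability vector and $w_{t+1}=w_t+h_tG_t$. We use the relations $f''\le|f'|=1-e^{-f}\le f$. They imply that $\log f$ and $\log|f'|$ are 1-Lipschitz.

**Lemma A.1 (Descent).** For every $t$,
$$e^{-\ell^2R^2h_t}F_t\le F_{t+1}\le F_t-(1-F_t'/2)\,F_t'\,h_t\|G_t\|^2.$$
In particular, $F_{t+1}\le F_t-\frac\eta2\|\nabla\widehat F(w_t)\|^2$.

*Proof.* Let $\delta_i$ be the change of $y_i\Phi(\cdot,x_i)$ in one step. Then
$$|\delta_i|\le\ell Rh_t\|G_t\|\le\ell^2R^2h_t\le\tfrac12,$$
which gives the lower bound. For $|\delta|\le1/2$, Taylor's theorem gives $f(u+\delta)\le f(u)-|f'(u)|(\delta-\delta^2)$. Also $\sum_iq_i\delta_i\ge h_t\|G_t\|^2(1-\kappa h_t/2)$. The upper bound follows because $h_t(\ell^2R^2+\kappa/2)\le F_t'/2$. ∎

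### A.1 Proof of Lemma 1

Let $s=\kappa\|\bar w-w\|^2/2$. By convexity of $f$, the contribution of sample $i$ to the left side is at most
$$f\big(y_i\Phi(w,x_i)+y_i\langle\nabla_w\Phi(w,x_i),\bar w-w\rangle\big)\le f\big(y_i\Phi(\bar w,x_i)-s\big)\le e^sf\big(y_i\Phi(\bar w,x_i)\big).$$
Average over $i$. ∎

### A.2 Proof of Lemma 2

We use two published facts. Let $\varsigma_i$ be independent uniform signs.

- *Contraction* [MZ03]. If each $\varphi_i$ is $\ell$-Lipschitz, then for any functions $\psi$ and $z_i$,
$$\mathbb E\sup_v\Big[\psi(v)+\sum_i\varsigma_i\varphi_i(z_i(v))\Big]\le\mathbb E\sup_v\Big[\psi(v)+\ell\sum_i\varsigma_iz_i(v)\Big].$$
- *Optimistic rates* [SST10, Theorem 1]. Consider a $\beta$-smooth loss with values in $[0,1]$ and a class with worst-case Rademacher complexity $\mathcal R_n$. With probability $1-1/n$, the risk of every member is at most twice its empirical risk plus $C(\beta\mathcal R_n^2\log^3n+\log n/n)$.

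Take the class $\{\Phi(w,\cdot)-\Phi(w_0,\cdot):\|w-w_0\|\le g\}$. For any $\lambda>0$, the supremum of its Rademacher sum is at most
$$\lambda g^2+\sum_j\sup_v\Big[\frac{a_j}{\sqrt m}\sum_i\varsigma_i\big(\sigma(u^0_{ji}+\langle v,x_i\rangle)-\sigma(u^0_{ji})\big)-\lambda\|v\|^2\Big].$$
By contraction, its expectation is at most $\lambda g^2+\ell^2R^2n/(4\lambda)$. Optimizing $\lambda$ gives $\mathcal R_n\le2\ell Rg/\sqrt n$. The factor 2 accounts for absolute values, since the class contains zero.

Now use the loss that equals $1$ for $s\le0$, equals $(1+\cos(\pi s/\rho))/2$ on $[0,\rho]$, and vanishes for $s\ge\rho$. It is $\pi^2/(2\rho^2)$-smooth. Evaluate it at $s=y\Phi(w,x)$, treating the fixed offset $\Phi(w_0,x)$ as part of the label. ∎

### A.3 Proof of Theorem 3

Suppose $\|w_s-\bar w\|^2\le2g^2$ for all $s<t$. Expanding the square and using Lemmas 1 and A.1,
$$\|w_{s+1}-\bar w\|^2\le\|w_s-\bar w\|^2+2\eta\big(\varepsilon e^{\kappa g^2}-F_{s+1}\big).$$
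Since the loss is nonincreasing, summing over $s<t$ gives
$$\|w_t-\bar w\|^2+2\eta tF_t\le g^2+2\eta t\,\varepsilon e^{\kappa g^2}\le2g^2.$$
This closes the induction and proves the first two bounds. The test bound is Lemma 2 with $\rho=1$, because at most a fraction $F_t/f(1)$ of the margins are below 1. Finally, $m\ge4L^2R^4m_\star$ means $e^{\kappa g^2}\le\varepsilon^{-1/2}$. ∎

### A.4 Proof of Proposition 5

For $\Lambda\in[4\log(4n),H]$, put $g=2\Lambda/\gamma$. Then $\kappa g^2\le\Lambda/2$, so every margin of $w_0+gw^\star$ is at least $2\Lambda-\log n-\Lambda/4\ge\Lambda$. Hence the sample is $(g,e^{-\Lambda})$-realizable, and Theorem 3 applies up to
$$\eta t=\tau(\Lambda):=2\Lambda^2e^{\Lambda/2}/\gamma^2\in[e^{\Lambda/2},e^\Lambda].$$

We have $\tau(4\log(4n))\le n^4$. So any $\eta t\in[n^4,\tau(H)]$ equals $\tau(\Lambda)$ for an admissible $\Lambda$, and then $D_t\le6\Lambda/\gamma$ and $F_t\le2e^{-\Lambda/2}$.

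Each sample loss is at most $nF_t<\log2$, and $f(u)\ge e^{-u}/2$ for $u\ge0$. Every margin is therefore at least $\log(1/(2nF_t))\ge\Lambda/4$. This proves both displayed bounds on the whole range $[n^4,\tau(H)]$, and Lemma 2 gives the test error. ∎

Because the loss is nonincreasing, the training error stays zero afterwards. For later use, set $T_0=\lfloor\tau(H)/\eta\rfloor$. Then
$$e^{H/2}\le\eta T_0\le e^H,\qquad F_{T_0}\le4e^{-H/2},\qquad D_{T_0}\le6H/\gamma.\tag{2}$$

## Appendix B: Proof of Theorem 4

**The distributions.** Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Given a secret $s$, draw a uniform label $y$ and set
$$b=\langle u,s\rangle+e+\lfloor q/2\rfloor\mathbf 1[y=1]\bmod q,\qquad x=\frac{(1,u,b)}{q\sqrt{k+2}}.$$
The integer $z=b-\langle u,s\rangle$ lies in $[-Z,Z]$, where $Z=kq^2$. Since $|e|<q/8$, it determines the label. Write $y=Y(z)$ with $Y$ taking values in $\{\pm1\}$.

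**Hardness.** Given a source of challenge samples, attach fresh uniform labels and shift the last coordinate as above. Train the learner, and accept if it correctly predicts one further example. For an LWE source, a successful learner is correct with probability at least $0.51$. For a uniform source, $x$ is independent of $y$, so it is correct with probability exactly $1/2$. Thus no $\operatorname{poly}(k)$-time learner succeeds.

**A small network.** For $\tanh$, define
$$\psi(j)=\sigma(\lambda(j+\tfrac12))-\sigma(\lambda(j-\tfrac12)).$$
On the integers, $\psi$ is within $4e^{-\lambda}$ of $2\cdot\mathbf 1[j=0]$. If instead $\sigma(u)-u_+$ is bounded, define
$$\psi(j)=\sigma(\lambda(j+1))-2\sigma(\lambda j)+\sigma(\lambda(j-1)),$$
which is within $O(1)$ of $\lambda\mathbf 1[j=0]$. With $\lambda=CZ$, both choices give
$$y\sum_{|j|\le Z}Y(j)\psi(z-j)\ge1.$$
The sum consists of $N$ neurons with coefficients $\pm1$, half of each sign, and each preactivation is linear in $x$. Choose a polynomial $P=P(k)\ge k+2$ that bounds $N$ and the norms of their weight vectors.

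**Planting.** Let $\Lambda=\log(1/\varepsilon)$ and $J=\lceil\sqrt m(\Lambda+P)\rceil\le3P\Lambda\sqrt m$. Form $\bar w$ by overwriting a fixed set of $JN$ neurons of $w_0$ with $J$ copies of the small network, matching signs.

The untouched neurons have balanced signs. Their total output is therefore a centered $\ell$-Lipschitz function of a Gaussian vector. After enlarging $P$, a union bound over the $q^{k+1}$ inputs shows that this output is everywhere at most $P$ in absolute value, with probability $1-o(1)$. On this event,
$$y\Phi(\bar w,x)\ge J/\sqrt m-P\ge\Lambda,$$
so every loss is at most $\varepsilon$. A $\chi^2$ bound on the overwritten weights gives, with probability $1-o(1)$,
$$\|\bar w-w_0\|^2\le2JN\big(P^2+4(k+2)\big)\le30P^4\Lambda\sqrt m.$$

Choose $B$ with $30P^4\le k^B$, and take $k=\lfloor m^{\alpha/B}\rfloor$. The last bound is then at most $m^{1/2+\alpha}\Lambda=g^2$. Also $JN\le m^{1/2+\alpha}\Lambda\le m$, so there are enough neurons. Since $m=\operatorname{poly}(k)$, the theorem follows. For Remark 1, take $k=\lceil\log^{2/c}m\rceil$. ∎

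## Appendix C: Training Beyond the Horizon

For $t\ge T_0$, define the smoothed margin
$$M_t=\log\frac1{2nF_t}-4nF_t.$$
By (2), $nF_t\le1/8$ and $M_t\ge H/4$.

**Lemma C.1.** For any activation, all $t\ge T_0$ and all $i$,
$$M_t\le y_i\Phi(w_t,x_i)\le M_t+\log(8/q_i),\qquad h_t\|G_t\|^2\le M_{t+1}-M_t\le1.$$

*Proof.* The lower bound on the margins was shown in Section A.4. From $|f'|\ge f-f^2/2$ we get $F_t'\ge(1-nF_t/2)F_t\ge F_t/2$. The upper bound on the margins follows from $u\le\log(1/|f'(u)|)$ and $|f_i'|=nq_iF_t'$.

By Lemma A.1,
$$M_{t+1}-M_t\ge(F_t-F_{t+1})(1/F_t+4n)\ge(1-nF_t)(1+4nF_t)h_t\|G_t\|^2\ge h_t\|G_t\|^2.$$
Finally, $M_{t+1}-M_t\le\ell^2R^2h_t+4nF_t\le1$. ∎

### C.1 Proof of Theorem 6

Section A.4 covers $t\le T_0$, so let $t\ge T_0$.

**The homogeneity defect.** Put $A=(K+2R)\sqrt m$ and $\bar s=\sum_iq_i\mathbb E_j\sigma'(u_{ji})\in[0,1]$. We have
$$\langle G_t,\Delta_t\rangle=\sqrt m\sum_iq_iy_i\,\mathbb E_j\,a_j\sigma'(u_{ji})(u_{ji}-u^0_{ji}).$$
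By Definition 2 and Jensen's inequality, replacing $u\sigma'(u)$ by $\sigma(u)$ costs at most $K\sqrt{m\bar s}$. By Cauchy–Schwarz and Assumption 2, the term containing $u^0_{ji}$ is at most $2R\sqrt{m\bar s}$ in absolute value. Hence
$$\langle G_t,\Delta_t\rangle\ge M_t-A\sqrt{\bar s}\ge M_t-A.\tag{3}$$
Pairing $G_t$ with the unit vector $(a_jv/\sqrt m)_j$ gives $\|G_t\|\ge\gamma_{\rm lin}\bar s$. By the AM–GM inequality,
$$A\sqrt{\bar s}\le H/8+D_*\|G_t\|,\qquad D_*:=\frac{2A^2}{H\gamma_{\rm lin}}.\tag{4}$$

**A monotone ratio.** Combining (3) and (4),
$$\|G_t\|\ge\frac{M_t-H/8}{D_t+D_*}.$$
In one step, the denominator grows by a factor of at most $1+h_t\|G_t\|/(D_t+D_*)$. By Lemma C.1 and the last display, the numerator grows by at least the same factor. So the ratio is nondecreasing.

By (2) and $A/H=O(\gamma^{-2})$, its value at $T_0$ is at least $\nu:=c\gamma^4\gamma_{\rm lin}$. Consequently,
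$$\|G_t\|\ge\nu,\qquad D_t\le M_t/\nu\qquad\text{for all }t\ge T_0.\tag{5}$$

**Rates.** Lemma A.1, $F_t'\ge F_t/2$ and (5) give $1/F_{t+1}\ge1/F_t+\eta\nu^2/8$. If $\eta t\ge e^{2H}$, then $t\ge2T_0$, so $F_t\le16/(\nu^2\eta t)$. The width condition ensures $H\ge\log(64n/\nu^2)$, and therefore $M_t\ge\frac12\log(\eta t)$ in this range. For smaller $t\ge T_0$, we have $M_t\ge H/4\ge\frac18\log(\eta t)$.

In the other direction, Lemma A.1 gives $1/F_{t+1}\le1/F_t+2\eta\ell^2R^2$ for every $t$, and $1/F_0\le2n$. Thus
$$\tfrac18\log(\eta t)\le M_t\le2\log(\eta t)\qquad\text{for all }t\ge T_0.\tag{6}$$
Together with (5) and Lemma C.1, this proves the theorem. ∎

### C.2 Proof of Corollary 6.1

Let $v$ be the separating unit vector, and take $w^\star=(a_jv/\sqrt m)_j$. For softplus, $\sigma'(u^0_{ji})$ has mean $1/2$. By Hoeffding's inequality, Assumption 2 holds with $\gamma=\gamma_0/4$ with probability $1-O(1/n)$. Apply Theorem 6, and then Lemma 2 with $\rho=\frac18\log(\eta t)$ and $g=C\gamma_0^{-5}\log(\eta t)$. ∎

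## Appendix D: Proof of Theorem 7

Here $R=\sqrt2$. Let $p_y$, $r_y$ and $n_y$ be the probability, radius and sample count of class $y$, and let $r_i=r_{y_i}$. Let $\Xi$ be the matrix with rows $\xi_i$. Write $w_{t,j}=(b_j,v_j)$, so that
$$u_{ji}=b_j+\zeta_{ji}+\theta_{ji},\qquad\zeta_{ji}=r_i\langle v_{0,j},\xi_i\rangle,\qquad\theta_{ji}=r_i\langle v_j-v_{0,j},\xi_i\rangle.$$
The terms $\theta_{ji}$ measure the memorization of individual points.

### D.1 Typical samples and part (a)

**Lemma D.1.** Fix $\varepsilon_0\in(0,1/2]$. If the constant $C$ in Theorem 7 is large enough, the following hold with probability $1-O(1/n)$.

1. Assumption 2 holds with a constant $\gamma=\gamma(\sigma,r)$, which can be chosen independently of $r\le1/2$.
2. $\|\Xi\Xi^\top-I\|\le\varepsilon_0$, and $|n_y/(p_yn)-1|\le\varepsilon_0$ for both classes.
3. $\|w_0\|^2\le4md$, and $\mathbb E_j\zeta_{ji}^2\le4$ for all $i$.

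*Proof.* With probability at least $1-2e^{-n/2}$, the singular values of an $n\times d$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt d$. Its row norms then lie in the same range, and normalizing the rows gives the bound on $\Xi$. The rest of items 2 and 3 follows from binomial and $\chi^2$ tails.

For item 1, let $k_y(b)=\mathbb E\,\sigma'(b+r_yZ)$ with $Z\sim N(0,1)$. We claim that $k_+$ and $k_-$ are linearly independent for every $r\in[0,1)$. Suppose $k_-=\lambda k_+$. For a rectifier, (1) shows that both functions tend to $1$ at $+\infty$ and to $0$ at $-\infty$. For tanh, both have integral 2. In either case $\lambda=1$ and $k_+$ is not constant.

But $k_-$ is the convolution of $k_+$ with $N(0,1-r^2)$. Iterating, the bounded function $k_+$ is invariant under Gaussian convolutions of arbitrarily large variance. It is therefore constant, a contradiction.

Hence some $\psi$ in the span of $k_+,k_-$ satisfies $\mathbb E[\psi(Z)k_y(Z)]=y$ for $y=\pm1$. The Gram matrix of $k_+,k_-$ is continuous in $r$, so $\Psi=\|\psi\|_\infty$ is bounded on $r\in[0,1/2]$. Take
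$$w_j^\star=\frac{a_j\psi(b_{0,j})}{\Psi\sqrt m}\,(1,0).$$
Given the sample, each NTK margin is an average of $m$ independent variables in $[-1,1]$ with mean $1/\Psi$. Hoeffding's inequality gives margin $1/(2\Psi)$ for all $i$. ∎

Part (a) and the claim about training error now follow from Section A.4. From here on we work on the event of Lemma D.1.

By item 2, some $v'$ with $\|v'\|^2\le8n$ satisfies $\langle v',\xi_i\rangle=y_i-1$ for all $i$. The vector $(1,v')$ has inner product $y_i$ with $x_i$. So the sample has linear margin
$$\gamma_{\rm lin}=1/(3\sqrt n).\tag{7}$$

### D.2 Rectifiers: part (c)

By (5) and (7), there is $C_1=C_1(\sigma,\gamma)$ such that
$$D_t\le C_1\sqrt n\,M_t,\qquad\|G_t\|\ge1/(C_1\sqrt n)\qquad(t\ge T_0).\tag{8}$$
Define the memorization of class $y$ by
$$\Theta_y=\frac{\sqrt m}{n_y}\sum_{i:y_i=y}\mathbb E_j|\theta_{ji}|.$$
It is a seminorm of $\Delta_t$. Cauchy–Schwarz and Lemma D.1 give
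$$\Theta_y\le2r_yD_t/\sqrt{p_yn}.\tag{9}$$
Let $\Phi^\circ=\Phi(w_t,(1,0))$ be the output at the center. Since $\sigma$ is 1-Lipschitz,
$$\frac1{n_y}\sum_{i:y_i=y}|\Phi(w_t,x_i)-\Phi^\circ|\le\Theta_y+2\sqrt m.\tag{10}$$

**Lemma D.2.** For every $\beta>0$ there is a constant $Q$ with the following property. If $d\ge Qn$, $t\ge T_0$, $M_t\ge Q\sqrt m$ and $\Theta_+\le(1-\beta)M_t$, then $w_t$ has collapsed.

*Proof.* By (10) and Lemma C.1, $\Phi^\circ\ge\beta M_t-2\sqrt m$. For a fresh input, $\mathbb E\xi\xi^\top=I/d$ gives
$$\mathbb E_x|\Phi(w_t,x)-\Phi^\circ|\le\|w_t\|/\sqrt d\le2\sqrt m+C_1M_t\sqrt{n/d}.$$
Apply Markov's inequality. ∎

If $r\le\min\{1/2,\sqrt p/(4C_1)\}$, then (8) and (9) give $\Theta_+\le M_t/2$ for all $t\ge T_0$. For these $r$, the constant $C_1$ depends only on $\sigma$. Lemma D.2 and (6) prove part (c).

### D.3 Rectifiers: part (b)

Set
$$\chi=\frac{r^2(1-p)}p<1,\qquad\beta=\frac{1-\chi}{3(1+\chi)}.$$
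Let $\vartheta_t$ be the angle between $G_t$ and $\Delta_t$. Call $t$ *aligned* if $1-\cos\vartheta_t\le\varepsilon_0^2/2$.

**Lemma D.3.** If $\varepsilon_0$ is small enough and $Q,n$ are large enough, then every aligned $t\ge T_0$ with $M_t\ge Q\sqrt m$ satisfies $\Theta_+\le(1-2\beta)M_t$.

*Proof.* Let $\mu=M_t/\sqrt m$. Call a quantity *negligible* if it is
$$O\big((\varepsilon_0+Q^{-1/2}+n^{-1/2})\mu\big),$$
where the implied constant depends only on $\sigma,p,r$.

*Step 1: approximate stationarity.* Put $\lambda=D_t/\|G_t\|$ and
$$\alpha_{ji}=\lambda q_i\sigma'(u_{ji})/\sqrt m,\qquad\pi_{ji}=r_i^2\alpha_{ji}.$$
By (8),
$$0\le\pi_{ji}\le\alpha_{ji}\le C_1^2n\mu\,q_i\sigma'(u_{ji}).\tag{11}$$
The $j$th block of $\lambda G_t$ is $a_j\sum_i\alpha_{ji}y_ix_i$, and $\|\lambda G_t\|=D_t$. Its bias coordinates and its remaining coordinates give, respectively,
$$\mathbb E_j\Big|\sum_iy_i\alpha_{ji}\Big|\le C_1\sqrt n\,\mu,\qquad\sum_{i,j}r_i^2\alpha_{ji}^2\le2D_t^2.\tag{12}$$
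Alignment means $\|\Delta_t-\lambda G_t\|\le\varepsilon_0D_t$. With $\|\Xi\Xi^\top-I\|\le\varepsilon_0$ and (12), this yields
$$\Big(\frac1n\sum_i\mathbb E_j(\theta_{ji}-a_jy_i\pi_{ji})^2\Big)^{1/2}\le\frac{3\varepsilon_0D_t}{\sqrt{mn}}\le3C_1\varepsilon_0\mu.\tag{13}$$
Absorbing $\zeta_{ji}$ into the error, we can write
$$u_{ji}=b_j+a_jy_i\pi_{ji}+e_{ji},$$
where the average of $|e_{ji}|$ over all pairs $(i,j)$ is negligible.

*Step 2: almost all memorization increases the margin.* Define
$$\omega_{ji}=\begin{cases}(\pi_{ji}-(b_j)_+)_+&\text{if }a_j\ne y_i,\\ \pi_{ji}\mathbf 1[b_j<0]&\text{if }a_j=y_i.\end{cases}$$
Comparing $\sigma$ with $u_+$ gives, in both cases,
$$a_jy_i\big(\sigma(u_{ji})-\sigma(b_j)\big)\ge\pi_{ji}-\omega_{ji}-|e_{ji}|-2K.\tag{14}$$
We show that the average of $\omega_{ji}$ is negligible. If $a_j\ne y_i$, then $\pi_{ji}-b_j=e_{ji}-u_{ji}$, so
$$\omega_{ji}\le\min\{\pi_{ji},(u_{ji})_-\}+|e_{ji}|\le\sqrt{2KC_1^2n\mu q_i}+|e_{ji}|.$$
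The last step bounds the minimum by the geometric mean and uses (1) and (11). The square root has average $O(\sqrt\mu)$ over $i$, which is negligible.

Pairs with $a_j=y_i$ contribute only when $b_j<0$. For such a neuron, $\omega_{ji}=\pi_{ji}$ for every $i$, and hence
$$\sum_{i:y_i=a_j}\omega_{ji}\le\sum_{i:y_i=a_j}\alpha_{ji}\le\Big|\sum_iy_i\alpha_{ji}\Big|+r^{-2}\sum_{i:y_i\ne a_j}\omega_{ji}.$$
By (12) and the previous case, these pairs also contribute a negligible average.

*Step 3: balance between the classes.* Let $X_y$ be the average of $\mathbb E_j\pi_{ji}$ over class $y$, and let $\phi=\Phi^\circ/\sqrt m$. The average over $j$ of the left side of (14) is $y_i\Phi(w_t,x_i)/\sqrt m-y_i\phi$.

If $q_i\ge n^{-2}$, Lemma C.1 bounds this by $\mu+1-y_i\phi$. If $q_i<n^{-2}$, then (11) gives $\pi_{ji}\le C_1^2\mu/n$ directly. Therefore
$$X_y\le(\mu-y\phi)_++\text{negligible}.$$
By (12), $X_y=O(\mu)$ and $|n_+X_+/r^2-n_-X_-|\le C_1\sqrt n\,\mu$. Thus $X_+-\chi X_-$ is negligible. Up to negligible terms, it follows that
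$$X_+\le\min\{(\mu-\phi)_+,\ \chi(\mu+\phi)_+\}\le\frac{2\chi}{1+\chi}\,\mu=(1-3\beta)\mu.$$
By (13), $\Theta_+/\sqrt m-X_+$ is negligible. Choose $\varepsilon_0$, $Q$ and $n$ so that the negligible terms total at most $\beta\mu$. ∎

It remains to show that aligned steps occur early and eventually dominate. Take $Q\ge4$ large enough for Lemmas D.2 and D.3, and such that $Q\sqrt m\ge2A+2$. Let $t_1$ be the first $t\ge T_0$ with $M_t\ge Q\sqrt m$. By (2), (6) and Lemma C.1, $M_{t_1}=O(\sqrt m)$.

For $t\ge t_1$, define
$$\Gamma_t=(M_t-A)/D_t,\qquad s_t=\log(M_t-A).$$
By (8), $\Gamma_t\ge1/(2C_1\sqrt n)$. Applying (10) to both classes gives $2M_t\le\Theta_++\Theta_-+4\sqrt m$. So (9) also gives $\Gamma_t=O(1/\sqrt n)$.

Let $z_t=(M_{t+1}-M_t)/(M_t-A)\in[0,1]$. By (3), $\|G_t\|\cos\vartheta_t\ge\Gamma_t$. Lemma C.1 then yields
$$D_{t+1}-D_t\le h_t\|G_t\|\le\frac{M_{t+1}-M_t}{\|G_t\|}\le z_tD_t\cos\vartheta_t.$$
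Consequently,
$$\log\frac{\Gamma_{t+1}}{\Gamma_t}\ge\log\frac{1+z_t}{1+z_t\cos\vartheta_t}\ge\frac12(1-\cos\vartheta_t)(s_{t+1}-s_t).$$
Since $\Gamma_t$ stays within a constant factor of $n^{-1/2}$,
$$\sum_{t\ge t_1,\ t\text{ not aligned}}(s_{t+1}-s_t)=O(\varepsilon_0^{-2}).\tag{15}$$

By (6), $s_t\to\infty$, so there are infinitely many aligned steps. By (15), the first aligned $t\ge t_1$ has $M_t=O(\sqrt m)$, and hence $\log(\eta t)=O(\sqrt m)$ by (6). Lemmas D.3 and D.2 show that this iterate has collapsed.

For large $t$, let $t'$ be the last aligned step with $t'\le t$. The tail of (15) tends to zero, and so does $s_{t'+1}-s_{t'}$. Hence $M_t/M_{t'}\to1$. By (8) and Lemma C.1,
$$\|w_t-w_{t'}\|\le C_1\sqrt n\,(M_t-M_{t'}).$$
Since $\Theta_+$ is a seminorm obeying (9), its value at time $t$ is at most $(1-2\beta)M_{t'}+o(M_t)$. Lemma D.2 therefore applies to all sufficiently large $t$. This proves part (b).

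### D.4 Tanh: part (d)

Let $S=\log(\eta T)\ge C\sqrt m$. In one step, neuron $j$ moves by $a_j\sum_i\beta_{ji}y_ix_i$, where
$$\beta_{ji}=\frac{\eta|f_i'|\sigma'(u_{ji})}{n\sqrt m}\ge0,\qquad\sum_i\beta_{ji}\le1.$$
Let $B_j(t)$ be the sum of $\sum_i\beta_{ji}$ over the first $t$ steps. By (7), $B_j(t)\le3\sqrt n\,\|\Delta_{t,j}\|$.

**Norms.** One step increases $\|\Delta_{t,j}\|^2$ by at most
$$2\sum_i\beta_{ji}\big(|u_{ji}|+|u^0_{ji}|+1\big).$$
We have $|u^0_{ji}|\le2R\sqrt m\le S$. Also $|u|\sigma'(u)\le e^{-S}=1/(\eta T)$ whenever $|u|>S$. Hence $\|\Delta_{t,j}\|^2\le6SB_j(t)+2$ for $t\le T$, which gives
$$\|\Delta_{t,j}\|\le20\sqrt n\,S,\qquad B_j(T)\le60nS.\tag{16}$$

**Saturation.** Since $|\Phi|\le\sqrt m$, we have $|f_i'|\ge e^{-\sqrt m}/2$. Also $\sigma'(u)\ge e^{-2|u|}$. A step at which some $|u_{ji}|\le S/4$ therefore adds at least $\eta e^{-\sqrt m-S/2}/(2n\sqrt m)$ to $\sum_jB_j$. By (16), the number of such steps is at most
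$$120\,n^2m^{3/2}Se^{\sqrt m+S/2}/\eta\le\tfrac12Te^{-S/4}.$$
By (2), also $T_0\le\frac12Te^{-S/4}$. It suffices to prove collapse at every $t\in[T_0,T)$ for which all $|u_{ji}|>S/4$.

**The biases determine the output.** At such a $t$, all margins are at least $H/4=c_1\sqrt m$. For $r\le1/2$, the constant $c_1>0$ depends only on $\sigma$.

Fix a neuron $j$. By (16) and Lemma D.1, the average of $\theta_{ji}^2$ over the inner class is at most $1200r^2S^2/p$. Also $|\zeta_{ji}|\le2\sqrt m\le S/16$. So $|u_{ji}-b_j|\le S/8$ for all but a fraction $\varphi=O(r^2/p)$ of the inner points, with an absolute implied constant. Choose $c_\sigma\le1/2$ so that $\varphi\le c_1/8<1$.

It follows that $|b_j|\ge S/8$. On those inner points, $u_{ji}$ has the sign of $b_j$ and $|\sigma(u_{ji})-\operatorname{sign}b_j|\le2e^{-S/2}$. Averaging the margins of the inner class gives
$$\mathbb E_j\,a_j\operatorname{sign}b_j\ge c_1-2\varphi-2e^{-S/2}\ge c_1/2.$$

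For every real $z$, we have $|\sigma(b_j+z)-\operatorname{sign}b_j|\le2e^{-S/8}+32|z|/S$. For a fresh input,
$$\mathbb E_x\mathbb E_j|\langle v_j,\xi\rangle|\le\|w_t\|/\sqrt{md}\le2+20S\sqrt{n/d}.$$
Therefore, when $C$ is large,
$$\mathbb E_x\Big|\frac{\Phi(w_t,x)}{\sqrt m}-\mathbb E_j\,a_j\operatorname{sign}b_j\Big|\le2e^{-S/8}+\frac{64}S+640\sqrt{\frac nd}\le\frac{\delta c_1}2.$$
By Markov's inequality, $w_t$ has collapsed. This completes the proof of Theorem 7. ∎
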